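# A short proof of the description of the p-median polytope of Y-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona proved that the p-median polytope of a Y-free graph is described by the natural linear relaxation and the odd cycle inequalities. Here a Y-free graph is an oriented graph in which no node has both two entering arcs and a leaving arc. We give a short, self-contained proof. From an extreme point we build one matching, and a count of the tight inequalities shows that the point coincides with this matching. The proof needs neither the classification of the fractional extreme points of the relaxation nor any theorem on matchings. It also gives the uncapacitated facility location polytope of these graphs.

## 1. Introduction

Consider a directed graph $G=(V,E)$ with costs on its arcs, and an integer $p$. In the *p-median problem* one chooses $p$ nodes as *centers* and sends every other node to a center along an arc, at minimum total cost. In the *uncapacitated facility location problem* the number of centers is free, and each center has an opening cost.

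Baïou and Barahona [2, Theorems 15 and 19] showed that, for Y-free graphs, the polytopes of both problems are obtained by adding the odd cycle inequalities to the linear relaxations. The purpose of this note is to give a simpler proof of their result.

The proof in [2] first determines the fractional extreme points of the relaxation, through a case analysis of paths and cycles. A second case analysis then brings in the odd cycle inequalities. The shortest earlier proof that we know of is due to Stauffer [13], who obtained the theorem as an application of matching theory. Once the problem is phrased in terms of matchings, the theorem can be deduced from two general results. One is Edmonds' description of the matching polytope [9]. The other is that adjacent vertices of that polytope differ in cardinality by at most one, so that fixing the cardinality preserves integrality (see [10, Section 3]). For bipartite graphs, Torres [14] treats matchings of fixed cardinality directly, by perturbing along paths and cycles. Results on the p-median polytope of other classes of graphs appear in [3, 4, 5].

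We also pass to matchings, and we claim no novelty for that step. Our contribution is the argument of Sections 3 and 4, which replaces both general results. Taking every second arc of suitable paths and cycles gives a matching that satisfies with equality every inequality tight at a given extreme point. It remains to see that the matching has the right size. A dimension count shows that its degrees differ from those of the point at no more than two nodes. Summing the degrees, the two sizes differ by less than one, so they are equal. Counting tight constraints is a standard tool; see for instance [11, 12].

The linear relaxation of the p-median problem has the constraints

$$\sum_{v:(u,v)\in E}x(u,v)=1-y(u)\qquad \text{for } u\in V, \tag{1}$$

$$\sum_{v\in V}y(v)=p, \tag{2}$$

$$0\le x(u,v)\le y(v)\qquad \text{for } (u,v)\in E, \tag{3}$$

$$0\le y(v)\le 1\qquad \text{for } v\in V. \tag{4}$$

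The *p-median polytope* $pMP(G)$ is the convex hull of the 0-1 solutions of (1)–(4). The *uncapacitated facility location polytope* $UFLP(G)$ is defined in the same way without (2).

We need some notation. Graphs are finite and have no loops or parallel arcs. The sets of arcs leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$, and their union is $\delta(v)$. A *sink* is a node with no leaving arc. Paths and cycles are simple and directed, and a cycle is identified with its arc set. Connectivity ignores directions. A *matching* is a set of arcs no two of which share a node. For an arc set $S$ we write $x(S)=\sum_{e\in S}x(e)$, and $\chi^S$ is the incidence vector of $S$.

The graph $Y$ has four nodes and the arcs $(a,v)$, $(b,v)$, $(v,w)$. A graph is *Y-free* if it has no pair of opposite arcs and no three of its arcs form a copy of $Y$ (see Remark 6 on this definition). We use only the following consequence:

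> Every node that is not a sink has at most one entering arc.

In a graph with this property distinct cycles are node-disjoint, since a cycle is recovered from any of its nodes by walking backwards.

Section 2 introduces the odd cycle inequalities and rewrites the system in the arc variables. Section 3 constructs the matching. Section 4 proves the description of $pMP(G)$ for Y-free graphs, and Section 5 does the same for $UFLP(G)$.

## 2. Odd cycle inequalities

The *odd cycle inequalities* are

$$x(C)\le \frac{|C|-1}{2}\qquad\text{for every odd cycle } C. \tag{5}$$

Let $PC_p(G)$ be the polytope defined by (1)–(5), and let $\Pi(G)$ be the one obtained by omitting (2).

**Lemma 1.** *We have $pMP(G)\subseteq PC_p(G)$ and $UFLP(G)\subseteq\Pi(G)$.*

*Proof.* By (1) and (3), consecutive arcs satisfy $x(u,v)+x(v,w)\le 1$. So a 0-1 solution uses at most $(|C|-1)/2$ arcs of an odd cycle $C$. $\square$

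For a graph $H=(W,A)$, let $R(H)$ be the set of nonnegative vectors $x\in\mathbb R^A$ that satisfy (5) and

$$x(\delta(v))\le 1\qquad\text{for } v\in W. \tag{6}$$

For an integer $k$, let $R_k(H)=\{x\in R(H): x(A)=k\}$.

The next lemma combines three known steps: eliminating $y$ [1, 8], splitting the sinks (as in [6, Lemma 8]), and deleting the arcs of value zero [2, Claim 1].

**Lemma 2.** *Let $G$ be Y-free, let $(x,y)$ be an extreme point of $PC_p(G)$, and put $k=|V|-p$. Then the positive entries of $x$ form an extreme point of $R_k(H)$, for some graph $H$ in which every node has at most one entering arc. The same holds with $\Pi(G)$ and $R(H)$ in place of $PC_p(G)$ and $R_k(H)$.*

*Proof.* Equations (1) express $y$ as an affine function of $x$, so eliminating $y$ preserves extreme points. Equation (2) becomes $x(E)=k$. Constraints (3) and (4) become $x\ge0$ and

$$x(\delta^+(v))\le 1\quad\text{for } v\in V,\qquad x(u,v)+x(\delta^+(v))\le 1\quad\text{for }(u,v)\in E. \tag{7}$$

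Give each arc that enters a sink its own copy of that sink as its head, keeping the value of $k$. This changes neither the system (7) nor the cycles. In the resulting graph $H$ every node has at most one entering arc, so for $x\ge 0$ the system (7) is equivalent to (6). Hence $x$ is an extreme point of $R_k(H)$.

Suppose that $x(e)=0$. The face of $R_k(H)$ on which the coordinate $e$ vanishes is a copy of $R_k(H-e)$. Indeed, if $C$ is an odd cycle through $e$, then $C-e$ splits into $(|C|-1)/2$ pairs of consecutive arcs, so on this face the inequality of $C$ follows from (6). We may therefore delete the arcs of value zero one at a time.

For $\Pi(G)$, omit the equation $x(E)=k$ throughout. $\square$

## 3. A matching for the tight inequalities

Given $x\in R(H)$, call a node *tight* if its inequality (6) holds with equality, and *slack* otherwise. Call an odd cycle *tight* if its inequality (5) holds with equality.

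**Lemma 3.** *Suppose that every node of $H$ has at most one entering arc, and that $x\in R(H)$ is positive on every arc. Then $H$ has a matching $M$ that covers every tight node and contains $(|C|-1)/2$ arcs of every odd cycle $C$.*

*Proof.* Each odd cycle $C$ satisfies $2x(C)<|C|$, so it has a node at which the two arcs of $C$ have total value less than 1. Mark one such node, and discard the arc of $C$ that leaves it.

Now let every node that still has a leaving arc select one, choosing an arc of a cycle of $H$ whenever possible. At most one selected arc enters each node, and at most one leaves it. So the selected arcs partition the nodes into even cycles and paths, where a path may be a single node. Let $M$ consist of every second arc of these cycles and paths, starting on each path with its first arc.

The $|C|-1$ remaining arcs of an odd cycle $C$ form an initial segment of one of the paths. Hence $M$ contains $(|C|-1)/2$ arcs of $C$.

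A node $w$ missed by $M$ is the last node of a path. It is therefore either a marked node whose only leaving arc was discarded, or a sink of $H$. In the first case $\delta(w)$ consists of the two cycle arcs at $w$, so $w$ is slack. In the second case, suppose that $w$ is tight. Then its only arc $(u,w)$ has value 1. Since $x$ is positive, this is also the only arc at $u$. So it is selected and is the first arc of its path, and $M$ covers $w$, a contradiction. $\square$

## 4. The polytope $pMP(G)$ of a Y-free graph

**Theorem 4** (Baïou and Barahona [2]). *For every Y-free graph $G$ and every integer $p$, we have $pMP(G)=PC_p(G)$.*

*Proof.* By Lemma 1 it suffices to show that the extreme points of $PC_p(G)$ are integral, and by (1) it suffices to consider their arc variables. By Lemma 2 we may thus take a positive extreme point $x$ of $R_k(H)$, where every node of $H=(W,A)$ has at most one entering arc. Let $M$ be the matching of Lemma 3. We show that $x=\chi^M$.

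Let $L$ be the space of vectors $z\in\mathbb R^A$ with

$$z(\delta(v))=0\ \text{ for every tight node } v,\qquad z(C)=0\ \text{ for every tight odd cycle } C.$$

If $z\in L$ and $z(A)=0$, then $x\pm\epsilon z\in R_k(H)$ for small $\epsilon>0$. Since $x$ is extreme,

$$z\in L\ \text{ and }\ z(A)=0\quad\Longrightarrow\quad z=0. \tag{8}$$

In particular $\dim L\le1$.

By Lemma 3, the vector $d=\chi^M-x$ belongs to $L$. Suppose that $d\neq0$. Each equation defining $L$ involves the arcs of only one connected component of $H$, so the restriction of $d$ to any component also belongs to $L$. As $\dim L\le 1$, the vector $d$ vanishes outside a single component $K$.

Let $K$ have $m$ arcs, $c$ odd cycles and $n$ nodes, of which $s$ are slack. The cycles are disjoint, so removing one arc from each odd cycle leaves $K$ connected. Thus $m-c\ge n-1$. At most $(n-s)+c$ of the equations defining $L$ involve the $m$ arcs of $K$, and therefore

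$$1\ \ge\ \dim L\ \ge\ m-(n-s)-c\ \ge\ s-1.$$

So $K$ has at most two slack nodes.

Every arc has two ends, which gives

$$2\,d(A)=\sum_{v\in K}d(\delta(v)).$$

A tight node contributes 0 to this sum. At a slack node $v$ of $K$ we have $0<x(\delta(v))<1$ and $\chi^M(\delta(v))\in\{0,1\}$, so $|d(\delta(v))|<1$. Hence $|d(A)|<1$. But $d(A)=|M|-k$ is an integer, so $d(A)=0$. Now (8) gives $d=0$, a contradiction. $\square$

**Corollary 5.** *If a Y-free graph $G$ has no odd cycle, then (1)–(4) describe $pMP(G)$.*

**Remark 6.** The definition in [2] excludes $Y$ as an "induced" subgraph. This has to be read as induced by a set of arcs, as we have done. It is the reading used in the proofs of [2], for example in the remark preceding Lemma 3 there.

The theorem would be false if only node-induced copies of $Y$ were excluded. Take the nodes $1,\dots,6$ and all arcs $(i,j)$ with $i<j$. This graph has no cycle and no node-induced $Y$. Put $y=(0,\frac12,\frac12,\frac12,\frac12,1)$, and let $x$ be $\frac12$ on

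$$(1,2),\ (2,3),\ (3,4),\ (4,6),\ (1,4),\ (5,6)$$

and 0 elsewhere. This point lies in $PC_3(G)$, and the first five arcs have total value $5/2$. A 0-1 solution uses at most two of these five arcs, because it cannot use two that are cyclically consecutive in the order listed.

## 5. The uncapacitated facility location polytope

Without equation (2), no counting is needed.

**Theorem 7** (Baïou and Barahona [2]). *For every Y-free graph $G$, we have $UFLP(G)=\Pi(G)$.*

*Proof.* By Lemmas 1 and 2, it suffices to show that a positive extreme point $x$ of $R(H)$ is integral when every node of $H$ has at most one entering arc. Such a point is the unique solution of its tight inequalities taken as equations. The vector $\chi^M$ given by Lemma 3 solves these equations, so $x=\chi^M$. $\square$

The cycles of a Y-free graph are node-disjoint and can be listed by walking backwards from each node. So there are at most $|V|/3$ inequalities (5), and both location problems can be solved on Y-free graphs in polynomial time by linear programming. This recovers [2, Theorem 20].
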